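\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\smin}{\sigma_{\min}}

\title{\bf Certified encrypted least squares with near-optimal depth\\ and modulus under worst-case leveled CKKS noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leveled homomorphic encryption lets a client outsource a system identification without revealing its data. The underlying least squares problem must then be solved by noisy additions and multiplications, and the whole computation must fit into one ciphertext modulus. With a single scaling factor, the bit length of this modulus is the product of depth and precision.

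This paper shows that the precision has to be paid for only once. We model each noisy CKKS operation by an arbitrary error of size at most $B$, and we consider data matrices with $l$ rows and singular values in $[1/\kappa,1]$. For normalized right-hand sides and under mild restrictions on $\kappa$ and $\epsilon$, our scheme attains the error $\epsilon$ with depth $D=\lceil\log_2(\kappa\ln(\kappa/\epsilon))\rceil+3$ and a modulus of $O(D\log(BlD)+\log(1/\epsilon))$ bits. An encrypted certificate accepts all such data and never accepts an inaccurate result, even if the assumed $\kappa$ is too small. No circuit in the model has depth below $D-4$, and every circuit needs $\Omega(D\log B+\log(1/\epsilon))$ bits. The modulus is thus optimal up to a constant factor in its length when $lD$ is polynomially bounded in $B$.
\end{abstract}

\section{Introduction}

Encrypted control services need a model of the plant, and the measurements that determine this model are as confidential as the model itself. Adamek, Binfet, Schl\"uter, and Schulze Darup~\cite{ABSS} therefore proposed to identify the model under the CKKS cryptosystem~\cite{CKKS}. Their main theorem states how many Schulz iterations~\cite{Schulz} suffice for a prescribed error $\epsilon$, and encrypted certificates allow the client to check its hypotheses. They leave two questions open. The theorem disregards the noise of the cryptosystem, and the certificates can reject accurate results.

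Once noise is taken into account, the number of iterations no longer describes the cost. The size of the ciphertexts and the ring dimension needed for security are governed by the ciphertext modulus $Q_c$, which depends on the precision as well. We answer both questions and determine how large $Q_c$ has to be.

\textbf{Related works and contributions.\quad}
Let $1/\kappa$ be a lower bound on the singular values of the normalized data matrix. The scheme in~\cite{ABSS} has a multiplicative depth of about $2\log_2\kappa+\log_2\ln(1/\epsilon)$. Other iterative encrypted inversions are given in~\cite{Ahn,KCL}. In exact arithmetic, the factor two is removed by the Chebyshev scaling of Pan and Schreiber~\cite{PS}, and related scalings have been used under encryption~\cite{Moon}. The best polynomial approximations of $1/x$ are also known~\cite{Privalov,Sunderhauf}. Hence, the noise-free depth is essentially understood, and we do not claim it as new.

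If any of these methods is run with a single scaling factor, every level consumes at least $\log_2(\kappa/\epsilon)$ bits of the modulus (see Theorem~\ref{thm:lower}). The tuple multiplication of Cheon, Cho, Kim, and Stehl\'e~\cite{Tuple} reduces this consumption by a factor of about $t$, but it replaces each product by order $t^2$ products. Removing the dependence on the precision in this way requires $t$ to grow with $\log(\kappa/\epsilon)$. High-precision arithmetic based on bootstrapping, as in~\cite{CL}, lies outside the leveled setting of~\cite{ABSS} and of this paper.

We work in a leveled model with worst-case errors of size $B\geq4$, for normalized data with $l$ rows, $\nu$ columns, $\kappa\geq\max\{4,\sqrt\nu\}$, and $\epsilon\leq1/8$. Theorem~\ref{thm:main} gives a certified scheme with
\[
\text{depth}\quad D=\lceil\log_2(\kappa\ln(\kappa/\epsilon))\rceil+3
\qquad\text{and}\qquad
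\log_2Q_c=O\big(D\log(BlD)+\log(1/\epsilon)\big).
\]
It needs only $O(\log\kappa\log\log\kappa+(\log\log(\kappa/\epsilon))^2)$ matrix products. For fixed $B$ and $l$ and for $\epsilon=1/\kappa$, the modulus shrinks from order $\log^2\kappa$ to $O(\log\kappa\log\log\kappa)$ bits. Theorem~\ref{thm:lower} shows that every circuit in the model needs depth $D-4$ and $\Omega(D\log B+\log(1/\epsilon))$ bits. The two modulus bounds match up to a constant factor if $lD\leq B^{O(1)}$. To our knowledge, both are new.

Besides the weights from~\cite{PS}, the construction borrows several classical ideas. These are the truncated factors of Goldschmidt division~\cite{IBM}, the recursive use of leading digits in fast gcd algorithms~\cite{Schoenhage}, the doubling of precision in Newton's method~\cite{BZ}, and verification by residuals~\cite{Rump}. The additional ingredients are a preconditioner that tolerates coarse, noncommuting errors with almost no loss of depth, and an argument on denominators that yields the lower bound.

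\textbf{Outline.\quad}
Section~\ref{sec:prelim} fixes the problem and the noise model and recalls the guarantee from~\cite{ABSS}. Section~\ref{sec:scheme} develops the scheme and proves the main theorem. The lower bounds follow in Section~\ref{sec:lower}, and Section~\ref{sec:numbers} evaluates the depths for concrete parameters.

\section{Preliminaries}
\label{sec:prelim}

We write $\|\cdot\|$ for the spectral norm and $X^\He$ for the conjugate transpose. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Basics on identification by least squares}

Fitting a transfer function, a state space model with measured states, or a multi-step predictor leads to the problem $\min_Z\|MZ-V\|_F^2$. Here, $M\in\R^{l\times\nu}$ with $l\geq\nu$ and $V\in\R^{l\times r}$ are filled with I/O samples~\cite[Sec.~II-A]{ABSS}. If $M$ has full column rank, the solution is $Z^\ast=M^\dagger V$. The client asks for an estimate $\hat Z$ with
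\begin{equation}
\label{eq:goal}
\|Z^\ast-\hat Z\|_{\max}\leq\epsilon.
\end{equation}

\begin{assum}
\label{as:norm}
$\|M\|\leq1$, and $\|v\|\leq1$ for every column $v$ of $V$.
\end{assum}

The client can always enforce this. As in~\cite{ABSS}, it determines the largest magnitude $\beta$ of a sample. It then divides all samples by $\beta\sqrt{l\nu}$, which does not change $Z^\ast$. The next assumption says that the data are sufficiently informative. It is harder to check, and the certificate will protect the client if it fails.

\begin{assum}
\label{as:kappa}
$\smin(M)\geq1/\kappa$.
\end{assum}

Throughout, the public parameters satisfy $\kappa\geq\max\{4,\sqrt\nu\}$ and $0<\epsilon\leq1/8$. We put
\begin{equation}
\label{eq:D}
\chi:=\kappa/\epsilon\geq32,\qquad D:=\lceil\log_2(\kappa\ln\chi)\rceil+3,
\qquad\text{so that}\quad 8\kappa\ln\chi\leq2^D<16\kappa\ln\chi.
\end{equation}

\subsection{Basics on leveled encryption with noise}
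\label{sec:model}

Matrices are encrypted entrywise. The cryptosystem has moduli $Q_0<Q_1<\dots<Q_T=Q_c$, each dividing the next. A ciphertext has a \emph{level} in $\{0,\dots,T\}$ and a \emph{value} $z\in\C$. We fix a noise bound $B\geq4$. In the following list of operations, every occurrence of $e$ stands for a new, arbitrary complex number with $|e|\leq B$.
\begin{itemize}
\item Encrypting a data entry $x$ with a public scale $\Delta$ gives the value $\Delta x+e$ at level $T$.
\item Constants in $\Z[\ii]$, additions, and multiplications by such constants are exact.
\item Multiplying two ciphertexts gives $z_1z_2+e$, and conjugating one gives $\bar z+e$.
\item Rescaling from level $u$ to level $u'<u$ gives $zQ_{u'}/Q_u+e$.
\end{itemize}
A ciphertext may be moved to a lower level without changing its value, and two operands meet at the lower of their levels. An output at level $u$ is \emph{decryptable} if $|z|<Q_u/2$. The client then reads $\operatorname{Re}(z)/\Delta$ for a public scale $\Delta>0$.

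These rules describe one slot of CKKS~\cite{CKKS}, with $B$ bounding the errors of encryption, key switching, and rounding. Only the outputs need to be small, since all operations are compatible with modular reduction. A \emph{circuit} is a data-independent sequence of these operations that returns one ciphertext per output entry. Its \emph{depth} is the largest number of products of two ciphertexts on a path. As in~\cite{ABSS}, the server follows the protocol.

Our scheme uses $Q_u=2^uQ_0$, and all its scales are powers of two (see~\cite{Grafting} for such flexible rescaling in residue number systems). An encrypted matrix with scale $\Delta$ \emph{holds} the matrix of its values divided by $\Delta$. Its \emph{consumption} is $\log_2(Q_c/Q_u)$, where $u$ is its level. Products multiply the scales, and rescaling from scale $\Delta$ to $\Delta'$ adds $\log_2(\Delta/\Delta')$ to the consumption. A dyadic constant is applied exactly, by multiplying the values by its numerator and the scale by its denominator.

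Let $\Gamma$ be the least power of two with $\Gamma\geq2l^2B$, and consider matrices with at most $l$ rows and columns. An encryption, a conjugate transposition, a rescaling, or a matrix product followed by a rescaling adds an error of at most $(l+1)B/\Delta$ to each held entry, where $\Delta$ is the scale of the result. In spectral norm, each of these steps thus adds at most $\Gamma/\Delta$.

A \emph{$\Delta$-copy} of $X$ is an encrypted matrix with scale $\Delta$ that holds some $\tilde X$ with
\[
\|\tilde X-X\|\leq2\Gamma/\Delta.
\]
Rescaling it to a scale $\Delta'\leq\Delta/2$ gives a $\Delta'$-copy, because $2\Gamma/\Delta+\Gamma/\Delta'\leq2\Gamma/\Delta'$.

\subsection{Basics on the known guarantee}
\label{sec:known}

In this subsection only, $M$ denotes the data before normalization. The scheme in~\cite{ABSS} approximates the reciprocal of $\mu:=\|M\|_F^2$ by $k_{\rm div}\geq1$ steps $w_{k+1}=(2-\mu w_k)w_k$, starting from a positive $w_0<2/(l\nu\beta^2)$. It then iterates $W_{k+1}=(2I-W_kM)W_k$ from $W_0=(1+p)w_{k_{\rm div}}M^\top$. Suppose that
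\[
\|I-W_0M\|\leq p<1,\qquad \mu\geq q\beta^2>0,\qquad
\epsilon':=\epsilon\sqrt{\frac{1-p}{1+p}\,\frac{q}{lr}}<p.
\]
Then~\cite[Thm.~3]{ABSS} states that, in exact arithmetic, $\hat Z=W_{k_{\rm inv}}V$ satisfies~\eqref{eq:goal} for $k_{\rm inv}\geq\log_2(\ln\epsilon'/\ln p)$. The estimate takes $5+k_{\rm div}+k_{\rm inv}$ levels.

The first hypothesis implies $(1+p)w_{k_{\rm div}}\smin^2(M)\geq1-p$, and we have $w_{k_{\rm div}}\leq2^{k_{\rm div}}w_0$. After normalization, all data covered by that theorem therefore satisfy Assumption~\ref{as:kappa} with
\begin{equation}
\label{eq:translate}
\kappa^2=2^{k_{\rm div}+1}\,\frac{1+p}{1-p},
\end{equation}
and with every larger $\kappa$. For $p\geq1/2$ and $q\leq lr$, the bound $\ln(1/p)\leq(1-p)/p$ gives $2^{k_{\rm div}+k_{\rm inv}}\geq\kappa^2\ln(1/\epsilon)/6$. The number of levels then exceeds $2\log_2\kappa+\log_2\ln(1/\epsilon)+2$.

\section{Reliable identification under encryption noise}
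\label{sec:scheme}

Multiplying by a factor with a small scale consumes little modulus, however precise the other operand is. We therefore compute all factors coarsely and regard the matrices they hold as exact. Applying the same factors to precise copies of the data gives an equivalent least squares problem. Errors in the factors then affect only the speed of convergence.

The server first improves the conditioning of $M$ in this way. It then inverts the resulting Gram matrix with increasing precision. Finally, it computes the estimate and the certificate.

\subsection{Reliable preconditioning}

We set
\[
n:=\log_2\kappa,\quad m:=\lceil\log_2n\rceil+3\geq4,\quad \delta:=2^{-m},\quad
K:=\max\{0,\lfloor n/m\rfloor-2\},\quad \Lambda:=2\Gamma\delta^{-7}.
\]
The preconditioner consists of $K$ blocks. A block starts from a $\Lambda$-copy of a matrix $S\in\C^{l\times\nu}$ and evaluates
\[
A_1\approx I-2S^\He S,\qquad A_{j+1}\approx2A_j^2-I\quad(1\leq j\leq m-2),
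\]
rescaling each product to $\Lambda$. By $A_j$ we mean the matrix that is actually held, including all errors. These matrices define, without any approximation,
\begin{equation}
\label{eq:block}
U_1:=I,\qquad U_{j+1}:=2U_jA_j+I,\qquad P:=(1-\delta)(U_m+\ii\delta I).
\end{equation}
Without errors, multiplying $S$ by $U_m$ applies a Chebyshev polynomial of degree $2^m-1$ to its singular values. The imaginary shift prevents the zeros of this polynomial from making the result singular.

\begin{lem}
\label{lem:block}
Let $\|S\|\leq1$. Then $\|A_j\|\leq3/2$, $\|P\|\leq2^m$, $\|SP\|\leq1$, and
\[
\smin(SP)\geq(1-3\delta)\min\{2^m\smin(S),\delta^2\}.
\]
\end{lem}

\begin{proof}
Write $S^\He S=\sin^2\Theta$ with a Hermitian $\Theta$ whose spectrum lies in $[0,\pi/2]$. By the addition formulas, the error-free counterparts of $A_j$ and $U_j$ are
\[
A_j^\circ=\cos(2^j\Theta)\qquad\text{and}\qquad U_j^\circ=\frac{\sin((2^j-1)\Theta)}{\sin\Theta},
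\]
where the quotient is extended continuously to zero. In particular, $\|A_j^\circ\|\leq1$ and $\|U_j^\circ\|\leq2^j-1$.

The copy of $S$ and each operation have an error of at most $\eta:=\delta^7$. Hence, $\|A_1-A_1^\circ\|\leq2(2\eta(1+\eta)+\eta)+2\eta\leq9\eta$. An error $x\leq1/2$ in $A_j$ leads to an error of at most $4x+2x^2+2\eta\leq5x+2\eta$ in $A_{j+1}$. By induction, $\|A_j-A_j^\circ\|\leq2\cdot8^j\eta\leq1/2$, and so $\|A_j\|\leq3/2$. It follows that
\[
\|U_{j+1}-U_{j+1}^\circ\|\leq3\|U_j-U_j^\circ\|+4\cdot16^j\eta.
\]
A second induction gives $\|U_m-U_m^\circ\|\leq16^m\eta=\delta^3$. This yields $\|P\|\leq2^m-1+\delta+\delta^3\leq2^m$.

Let $R:=U_m^\circ+\ii\delta I$ and $d:=2^m-1$. Since $U_m^\circ$ is Hermitian, we have $\|R^{-1}\|\leq1/\delta$. Consequently, $P=(1-\delta)R(I+N)$ with $\|N\|\leq\delta^2$. Moreover,
\[
(SR)^\He SR=\sin^2(d\Theta)+\delta^2\sin^2\Theta.
\]
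Thus, $\|SP\|\leq(1-\delta)(1+\delta^2)^{3/2}\leq1$.

For the lower bound, let $t:=\min\{d\,\smin(S),\delta^2\}$ and let $\vartheta$ be an eigenvalue of $\Theta$. If $d\vartheta>\pi/2$, then $\delta\sin\vartheta\geq2\delta\vartheta/\pi>\delta^2\geq t$. Otherwise, $t\leq d\vartheta\leq\pi/2$ and $\sin(d\vartheta)\geq\sin t\geq(1-\delta^4)t$. Hence, $\smin(SR)\geq(1-\delta^4)t$. The claim follows from $d=(1-\delta)2^m$ and $(1-\delta)^2(1-\delta^2)(1-\delta^4)\geq1-3\delta$.
\end{proof}

Although a block is computed coarsely, it can be applied at any precision. To \emph{apply the block} to a $\Delta$-copy of $X$, the server evaluates $X_1=X$ and $X_{j+1}=2X_jA_j+X$ for $j<m$, rescaling each product to $\Delta$. It then forms $(1-\delta)(X_m+\ii\delta X)$, which has scale $4^m\Delta$, and rescales it to $\Delta/\Lambda$.

\begin{lem}
\label{lem:apply}
Let $\|S\|\leq1$, and let $X$ have $\nu$ columns and at most $l$ rows. Applying the block to a $\Delta$-copy of $X$ with $\Delta\geq\Lambda$ gives a $(\Delta/\Lambda)$-copy of $XP$.
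\end{lem}

\begin{proof}
Let $x_j$ be the distance between the computed $X_j$ and $XU_j$, in units of $\Gamma/\Delta$. Then $x_1\leq2$, and $\|A_j\|\leq3/2$ gives $x_{j+1}\leq3x_j+4$. Hence, $x_m\leq4\cdot3^{m-1}-2$. Before the last rescaling, the error is at most $4\cdot3^{m-1}\leq\Lambda$ units. The rescaling adds at most $\Lambda$ units.
\end{proof}

Now, let $S_0:=M$ and $S_k:=S_{k-1}P_k$, where $P_k$ is the matrix~\eqref{eq:block} obtained from a $\Lambda$-copy of $S_{k-1}$. From here on, we write
\[
P:=P_1\cdots P_K,\qquad S:=S_K=MP,\qquad a:=\frac78\,\frac{2^{mK}}{\kappa}\leq\frac14,
\]
with $P=I$ if $K=0$. Deriving each $\Lambda$-copy from a fully precise one would consume the full precision $K$ times. The next lemma avoids this by keeping copies of intermediate precision.

\begin{lem}
\label{lem:precond}
Let Assumption~\ref{as:norm} hold, let $\Delta\geq1$ be a power of two, and let $M$ be encrypted with scale $\Delta\Lambda^{2K}$. Then $\Delta$-copies of $S$ and $P$ can be computed with depth at most $mK$, consumption at most $\log_2\Delta+3n\log_2\Lambda$, and $O(nm)$ matrix products. We have $\|S\|\leq1$ and $\|P\|\leq2^{mK}$. Under Assumption~\ref{as:kappa}, we also have $\smin(S)\geq a$.
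\end{lem}

\begin{proof}
The case $K=0$ is trivial, so let $K\geq1$. For $1\leq k\leq K$, let $g_k$ be the largest power of two dividing $k$. Each power of two up to $K$ contributes at most $K$ to $\sum_kg_k$. Hence, $\sum_kg_k\leq K(1+\log_2K)\leq Km$.

\emph{Schedule.} Checkpoint $0$ is the encryption of $M$. For $k\geq1$, checkpoint $k$ is a $\Lambda^{g_k}$-copy of $S_k$, constructed as follows. First, rescale checkpoint $k-1$ to $\Lambda$ and compute block $k$ from it. Next, note that $k-g_k$ is zero or a multiple of $2g_k$, so checkpoint $k-g_k$ has a scale of at least $\Lambda^{2g_k}$. Rescale it to $\Lambda^{2g_k}$ and apply the blocks $k-g_k+1,\dots,k$. By Lemmas~\ref{lem:block} and~\ref{lem:apply} and induction, $\|S_k\|\leq1$ and the result is a $\Lambda^{g_k}$-copy of $S_k$. Finally, apply all $K$ blocks to $\Delta\Lambda^K$-copies of $M$ and $I$. This gives the required copies. Altogether, there are at most $Km+2K$ block applications, and hence $O(Km^2)=O(nm)$ products.

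\emph{Depth and consumption.} Put $\lambda:=\log_2\Lambda$, $t_0:=\log_2\Delta+2K\lambda$, and $t_k:=t_{k-1}+(m+2+g_k)\lambda$. We claim that every computed copy of $S_k$ or $P_1\cdots P_k$ has depth at most $mk$ and consumption at most $t_k$. This is clear for $k=0$. Suppose it holds for $k-1$. In block $k$ and in each of its applications, $A_j$ and $X_j$ then have depth at most $m(k-1)+j$ and consumption at most $t_{k-1}+j\lambda$, by induction on $j$. The last rescaling of an application adds $\lambda+2m\leq2\lambda$. Rescaling checkpoint $k$ adds at most $g_k\lambda$. This proves the claim, and $t_K\leq\log_2\Delta+K(2m+4)\lambda\leq\log_2\Delta+3n\lambda$.

\emph{Singular values.} Lemma~\ref{lem:block} gives $\|P\|\leq2^{mK}$. By the choice of $K$, we have $2^{mK}/\kappa\leq\delta^2$. Under Assumption~\ref{as:kappa}, the same lemma therefore yields $\smin(S_k)\geq(1-3\delta)^k2^{mk}/\kappa$ for all $k\leq K$. Finally, $2^m\geq8n$ implies $(1-3\delta)^K\geq1-3/(8m)\geq7/8$.
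\end{proof}

\subsection{Reliable matrix inversion}

It remains to invert $G:=S^\He S$. We use $J:=D-2-mK$ iterations with the Chebyshev weights of~\cite{PS}, which can be written as
\[
\omega_j:=1+1/c_j,\qquad c_j:=\cosh(2^j\psi),\qquad \psi:=\ln\frac{1+a}{1-a}\in[2a,3a].
\]
From~\eqref{eq:D}, we obtain $\frac74\ln\chi\leq a2^J<\frac72\ln\chi$. Since $n-mK<3m$, we also have $a>2^{-3m-1}$. Hence,
\begin{equation}
\label{eq:J}
\tfrac72\ln\chi\leq2^J\psi\leq11\ln\chi\qquad\text{and}\qquad5\leq J=O(\log\log\chi).
\end{equation}
Put $\Phi:=8^{J+1}$. Let $\Delta_j$ be the least power of two with $\Delta_j\geq\Gamma\Phi^3c_j$, and let $\tilde\omega_j$ be $\omega_j$ rounded down to a multiple of $1/\Delta_j$. The iteration reads
\begin{equation}
\label{eq:iter}
C_0:=\tilde\omega_0I,\qquad C_j:=\tilde\omega_j(2I-\tilde H_{j-1})\quad(1\leq j\leq J),\qquad H_j:=C_j\cdots C_0G.
\end{equation}
Here, $\tilde H_{j-1}$ is an approximation of $H_{j-1}$ that is computed separately for each $j$. The server takes a $\Delta_j$-copy of $G$ and multiplies it by $C_0,\dots,C_{j-1}$ in turn, rescaling to $\Delta_j$ after each step. The factor $C_j$ is then held exactly with scale $\Delta_j^2$. In this way, early factors are coarse, but their coarseness does not limit the precision of later ones.

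We will repeatedly use the following observation. Suppose $\|C_i\|\leq5$ for $i\leq j$, and multiply a $\Delta$-copy of $X$ by $C_0,\dots,C_j$ in this manner. Each step turns an error $x$ into at most $5x+\Gamma/\Delta$. The result $\tilde Y$ therefore satisfies
\begin{equation}
\label{eq:chain}
\|\tilde Y-C_j\cdots C_0X\|\leq3\cdot5^{j+1}\Gamma/\Delta\leq\Phi\Gamma/\Delta.
\end{equation}

\begin{lem}
\label{lem:inv}
Let $C:=C_J\cdots C_0$ and $E:=I-CG$. Under Assumption~\ref{as:norm}, we have $\|C_j\|\leq5$ for all $j$, $\|C\|\leq4^{J+1}$, and $\|E\|\leq2$. If Assumption~\ref{as:kappa} holds as well, then $\|E\|\leq4\chi^{-7/2}$.
\end{lem}

\begin{proof}
We treat both cases together. Set $\rho_j:=1$ in the first case and $\rho_j:=1/c_j$ in the second. Since $c_j=2c_{j-1}^2-1$, we have $\omega_j=2c_{j-1}^2/c_j$ for $j\geq1$. In both cases, it follows that
\[
1/c_j\leq\rho_j\leq1\qquad\text{and}\qquad\omega_j\rho_{j-1}^2=\rho_j+1/c_j\leq2\rho_j.
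\]
The error-free counterparts of $E_j:=I-H_j$ are the Hermitian matrices
\[
E_0^\circ=I-\omega_0G,\qquad E_j^\circ=\omega_j(E_{j-1}^\circ)^2-I/c_j.
\]
By Lemma~\ref{lem:precond}, the spectrum of $G$ lies in $[0,1]$ or $[a^2,1]$, respectively. As $1/c_0=(1-a^2)/(1+a^2)$, the spectrum of $E_0^\circ$ lies in $[-1/c_0,\rho_0]$. By induction, that of $E_j^\circ$ lies in $[-1/c_j,\rho_j]$. Thus, $\|E_j^\circ\|\leq\rho_j$.

Let $x_j:=\|E_j-E_j^\circ\|/\rho_j$. We show by induction that
\begin{equation}
\label{eq:induction}
x_j\leq(4\cdot5^j-3)/\Phi^2\leq1/\Phi\qquad\text{and}\qquad\|C_j\|\leq4(1+1/\Phi)\leq5.
\end{equation}
For $j=0$, we have $x_0\leq c_0/\Delta_0\leq\Phi^{-2}$ and $\|C_0\|\leq2$. Suppose~\eqref{eq:induction} holds for all indices below $j$. Then $\|E_{j-1}\|\leq1+1/\Phi$. By~\eqref{eq:chain}, the matrix $N_j:=C_j-\omega_j(I+E_{j-1})$ satisfies
\[
\|N_j\|\leq2\|\tilde H_{j-1}-H_{j-1}\|+3|\tilde\omega_j-\omega_j|\leq\frac{2\Phi\Gamma+3}{\Delta_j}\leq\frac{3}{\Phi^2c_j}.
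\]
Hence, $\|C_j\|\leq2(2+1/\Phi)+3/\Phi^2\leq4(1+1/\Phi)$. Furthermore, $E_j=\omega_jE_{j-1}^2-I/c_j-N_jH_{j-1}$ and $\|H_{j-1}\|\leq3$. This gives
\[
x_j\leq2(2x_{j-1}+x_{j-1}^2)+9/\Phi^2\leq5x_{j-1}+9/\Phi^2,
\]
which completes the induction. We conclude that $\|C\|\leq2\cdot4^J(1+1/\Phi)^J\leq4^{J+1}$ and $\|E\|\leq2\rho_J$. Finally, \eqref{eq:J} yields $1/c_J\leq2\exp(-2^J\psi)\leq2\chi^{-7/2}$.
\end{proof}

\subsection{Identification and validation via an encrypted certificate}

We can now assemble the scheme. Put $\theta:=\epsilon2^{-D}$, and let $\Delta_\ast$ be the least power of two with $\Delta_\ast\geq\Gamma\Phi^4c_J\nu/\theta^2$. This scale exceeds every $\Delta_j$. The client encrypts its data with scale $8\Delta_\ast\Lambda^{2K}$, and the server proceeds as follows.
\begin{enumerate}
\item It computes $8\Delta_\ast$-copies of $S$ and $P$ by Lemma~\ref{lem:precond}, and it rescales $V$ to $8\Delta_\ast$.
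\item It computes $G=S^\He S$ and $S^\He V$ and rescales both to $\Delta_\ast$.
\item It computes the factors~\eqref{eq:iter} and applies them to both results of Step~2, keeping the scale $\Delta_\ast$. This gives approximations of $CG$ and $CS^\He V$.
\item It evaluates $P\cdot(CS^\He V)$ and $\operatorname{trace}(E^\He E)$ and returns both with scale $\Delta_\ast$.
\end{enumerate}
The client reads these outputs as $\hat Z$ and $\hat\gamma$. It \emph{accepts} if $\hat\gamma\leq\theta^2/2$.

\begin{thm}
\label{thm:main}
Let $\kappa\geq\max\{4,\sqrt\nu\}$ and $0<\epsilon\leq1/8$, let $\chi$ and $D$ be as in~\eqref{eq:D}, and let Assumption~\ref{as:norm} hold. In the model of Section~\ref{sec:model}, the scheme has the following properties for every admissible choice of the errors.
\begin{enumerate}
\item[(a)] If the client accepts, then $M$ has full column rank and~\eqref{eq:goal} holds.
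\item[(b)] If Assumption~\ref{as:kappa} holds, then the client accepts.
\item[(c)] The scheme has depth at most $D$ and uses $O(\log\kappa\log\log\kappa+(\log\log\chi)^2)$ matrix products. It can be run, with decryptable outputs, using a modulus with
\[
\log_2Q_c=O\big(D\log(BlD)+\log(1/\epsilon)\big).
\]
\end{enumerate}
\end{thm}

\begin{proof}
We first bound the errors of the outputs. Let $v$ be a column of $V$, let $\hat z$ be the corresponding column of $\hat Z$, and put $\xi:=\Gamma/\Delta_\ast\leq\theta^2/(\nu\Phi^4)$. After Step~1, the errors in $S$, $P$, and $v$ are at most $\xi/4$, and the error in $S^\He$ is at most $3\xi/8$. The errors in $G$ and $S^\He v$ after Step~2 are thus at most $\frac38\xi(1+\xi/4)+\xi/4+\xi\leq2\xi$. So both are $\Delta_\ast$-copies, and rescaling provides the $\Delta_j$-copies of $G$ needed in~\eqref{eq:iter}. By~\eqref{eq:chain}, Step~3 gives $CG$ and $CS^\He v$ up to $\Phi\xi\leq1$. With Lemmas~\ref{lem:precond} and~\ref{lem:inv}, Step~4 yields
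\begin{align}
\|\hat z-PCS^\He v\|&\leq\xi(4^{J+1}+1)+2^{mK}\Phi\xi+\xi\leq3\cdot2^{mK}\Phi\xi\leq\epsilon/4,\label{eq:zerr}\\
\big|\hat\gamma-\|E\|_F^2\big|&\leq\nu\big(3(\Phi+1)\xi+2\Phi\xi+\xi\big)\leq9\nu\Phi\xi\leq\theta^2/4.\label{eq:gerr}
\end{align}
These estimates are for the outputs before real parts are taken. Taking real parts cannot increase the distance to the real quantities $M^\dagger v$ and $\|E\|_F^2$.

(a) If the client accepts, then~\eqref{eq:gerr} gives $\|E\|\leq\|E\|_F\leq\theta\leq1/2$. So $CG=I-E$ is invertible, and hence so is $G=P^\He M^\top MP$. It follows that $M$ has full column rank, $P$ is invertible, and $M^\dagger=PG^{-1}S^\He$. Moreover,
\[
\|G^{-1}S^\He\|^2=\|G^{-1}\|=\|(I-E)^{-1}C\|\leq2\cdot4^{J+1}.
\]
Using $mK+J+2=D$, we find
\[
\|M^\dagger v-PCS^\He v\|=\|PEG^{-1}S^\He v\|\leq\sqrt2\cdot2^{mK+J+1}\theta=\epsilon/\sqrt2.
\]
Together with~\eqref{eq:zerr}, every column of $Z^\ast-\hat Z$ has norm at most $\epsilon$. This implies~\eqref{eq:goal}.

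(b) Lemma~\ref{lem:inv} and $\sqrt\nu\leq\kappa\leq\chi/8$ give $\|E\|_F\leq\chi^{-5/2}/2$. By~\eqref{eq:D}, we have $\theta>1/(16\chi\ln\chi)$. Since $\chi^{3/2}\geq16\ln\chi$ for $\chi\geq32$, we obtain $\|E\|_F\leq\theta/2$. Now~\eqref{eq:gerr} shows that $\hat\gamma\leq\theta^2/2$.

(c) Table~\ref{tab:cost} lists what each step adds to a path through the circuit. The first row is Lemma~\ref{lem:precond}. The second row includes the rescaling of $G$ to the scales $\Delta_j$. In Step~3, all copies are processed in parallel. Forming $C_j$ from $\tilde H_{j-1}$ costs neither depth nor modulus, and $C_0$ is a constant. By induction on $j$, each copy has therefore gained depth at most $j$ and consumption at most $2\sum_{i\leq j}\log_2\Delta_i$ once $C_j$ has been applied. Step~4 has one product on each path. The total depth is at most $mK+J+2=D$, and there are $O(nm+J^2)$ products.

By Lemma~\ref{lem:inv}, \eqref{eq:zerr}, and~\eqref{eq:gerr}, the held outputs have magnitude at most $\max\{2^{mK}4^{J+1},4\nu\}+1\leq4^D$. Hence, $Q_0:=4^{D+1}\Delta_\ast$ makes them decryptable, and it suffices to take $\log_2(Q_c/Q_0)$ at least as large as the sum of the last column of the table. By~\eqref{eq:J}, we have $J^2=O(\log\chi)$ and $\sum_j\ln c_j\leq2^{J+1}\psi=O(\log\chi)$. Therefore,
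\[
\log\Delta_\ast=O(\log\Gamma+\log\chi),\qquad
\sum_{j=0}^J\log\Delta_j=O(J\log\Gamma+\log\chi),\qquad
\log\Lambda=O(\log(Bln)).
\]
The claim follows from $n\leq D$, $J\leq D$, and $\log_2\chi=n+\log_2(1/\epsilon)$.
\end{proof}

\begin{table}[ht]
\centering
\caption{Upper bounds on the depth and consumption added by each step.}
\label{tab:cost}
\begin{tabular}{lll}
\toprule
Step & Depth & Consumption\\
\midrule
1. Preconditioning & $mK$ & $\log_2(8\Delta_\ast)+3n\log_2\Lambda$\\
2. Normal equations & $1$ & $2\log_2(8\Delta_\ast)$\\
3. Inversion & $J$ & $2\sum_{j=0}^J\log_2\Delta_j$\\
4. Estimate and certificate & $1$ & $\log_2(8\Delta_\ast)$\\
\bottomrule
\end{tabular}
\end{table}

Part (a) does not use Assumption~\ref{as:kappa}. Ill-conditioned or rank-deficient data can thus lead to a rejection, but not to an undecryptable output or an accepted wrong estimate.

\section{Limits of any implementation}
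\label{sec:lower}

We now consider arbitrary circuits in the model of Section~\ref{sec:model}, with any chain of moduli, any scales, and any number of operations. We call a circuit \emph{reliable} if its outputs are decryptable and satisfy~\eqref{eq:goal} for all data obeying Assumptions~\ref{as:norm} and~\ref{as:kappa} and for all admissible errors.

\subsection{Two facts on polynomials}

The first fact is a weak form of the results in~\cite{Privalov,Sunderhauf}, and the second goes back to Chebyshev. We include short proofs.

\begin{lem}
\label{lem:degree}
If a real polynomial $f$ satisfies $|f(x)-1/x|\leq\epsilon$ for $1/\kappa\leq|x|\leq1$, then $\deg f\geq\frac12\kappa\ln\chi$.
\end{lem}

\begin{proof}
The odd part of $f$ satisfies the same bound and is nonzero. So we may assume that $f$ is odd of degree $2k-1$. Then $1-xf(x)=g(x^2)$, where $\deg g=k$, $g(0)=1$, and $|g(t)|\leq\epsilon\sqrt t$ on $[\kappa^{-2},1]$. With $\varrho:=(\kappa-1)/(\kappa+1)$, put
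\[
t(z):=\frac{(1-\varrho z)(1-\varrho/z)}{(1+\varrho)^2}\qquad\text{and}\qquad
\phi(z):=\frac{1+\varrho}{1-\varrho z}\,z^kg(t(z)).
\]
The function $\phi$ is holomorphic on the closed unit disc. For $|z|=1$, we have $t(z)=|1-\varrho z|^2/(1+\varrho)^2\in[\kappa^{-2},1]$ and hence $|\phi(z)|\leq\epsilon$. Since $t(\varrho)=0$, the maximum principle gives $\epsilon\geq\phi(\varrho)=\varrho^k(\kappa+1)/2$. With $\ln(1/\varrho)\leq2/(\kappa-1)$, $\kappa\geq4$, and $\chi\geq32$, we obtain
\[
2k-1\geq(\kappa-1)\ln(\chi/2)-1\geq\tfrac35\kappa\ln\chi-1\geq\tfrac12\kappa\ln\chi.\qedhere
\]
\end{proof}

\begin{lem}
\label{lem:cheb}
Let $f$ be a real polynomial of total degree $d$ in several variables, and let $c$ be the coefficient of one of its monomials of degree $d$. On every axis-parallel cube with half-width $2B/3$, we have $\max|f|\geq|c|(B/3)^d$.
\end{lem}

\begin{proof}
Substitute $w_i=w_i^0+\frac23B\cos\vartheta_i$, where $w^0$ is the center of the cube. If the monomial is $\prod_iw_i^{k_i}$, then no other monomial of $f$ contributes to the Fourier coefficient of $\exp(\ii\sum_ik_i\vartheta_i)$. This coefficient equals $c(B/3)^d$, and its magnitude is at most $\max|f|$.
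\end{proof}

\subsection{Necessary depth and modulus}

A bound on the depth does not by itself bound the modulus. A circuit may postpone rescalings, rescale by small factors, or let large terms cancel. To cover all such cases, we follow the circuit backwards from an output and track the denominators of its coefficients. A high degree in noisy quantities requires large denominators, and these can grow only at a rate given by the degree.

\begin{thm}
\label{thm:lower}
Let $\kappa\geq\max\{4,\sqrt\nu\}$, $0<\epsilon\leq1/8$, and $B\geq4$. Every reliable circuit has the following properties.
\begin{enumerate}
\item[(a)] Its depth is at least $D-4$.
\item[(b)] Its modulus satisfies $\log_2Q_c\geq\log_2(B/3)\,\ln(\kappa\ln\chi)+\log_2\chi$.
\item[(c)] If all data are encrypted with one scale $s$ and every product of ciphertexts is rescaled by the factor $s$, then $\log_2Q_c\geq(D-4)\log_2(B\chi)$.
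\end{enumerate}
\end{thm}

\begin{proof}
Let $M$ be $\operatorname{diag}(x,1,\dots,1)$ padded with zero rows, where $1/\kappa\leq|x|\leq1$. Let $V_{11}=1$, and let all other entries of $V$ vanish. These data obey both assumptions, and $Z_{11}^\ast=1/x$. Let $F$ be the real part of the value of the corresponding output, and let $\Delta$ be its scale. Reliability means, in particular, that
\begin{equation}
\label{eq:F}
|F-\Delta/x|\leq\epsilon\Delta
\end{equation}
for all admissible errors. We delete all operations that do not lead to this output and all levels below it, so that it has level $0$. We set the errors of all multiplications and conjugations to zero.

(a) If the remaining errors also vanish, $F/\Delta$ is a real polynomial in $x$ whose degree is at most $2^{\text{depth}}$. By Lemma~\ref{lem:degree}, the depth is at least $\lceil\log_2(\kappa\ln\chi)\rceil-1=D-4$.

(b) \emph{Cutting the circuit.} Fix a level $j\in\{0,\dots,T\}$. A rescaling from level $u$ to $u'$ is called \emph{closed} if $u\leq j$, \emph{open} if $u'\leq j<u$, and \emph{pending} if $j<u'$. Encryptions are pending for $j<T$ and open for $j=T$. We set the errors of closed rescalings to zero and attach a complex variable $w$ to every open or pending operation. For an encryption or a pending rescaling, $w$ is its result. For an open rescaling with operand $z$, we write the result as $wQ_{u'}/Q_j$. Every choice
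\[
w=zQ_j/Q_u+e\qquad\text{with}\quad|e|\leq B
\]
then corresponds to an admissible error, because $Q_{u'}\leq Q_j$. In this way, $F$ becomes a polynomial $F_j$ in the real and imaginary parts of the variables. Let $d_j$ be its total degree in the open variables. Since $F_T$ specializes to the polynomial $F$ in part (a), we have
\begin{equation}
\label{eq:dT}
d_T\geq\tfrac12\kappa\ln\chi.
\end{equation}

\emph{Denominators.} The polynomial $F_0$ has integer coefficients. Let $j<T$ and $s_j:=Q_{j+1}/Q_j$. When passing from $j$ to $j+1$, an open rescaling either stays open or becomes closed. In the first case, its old variable is $1/s_j$ times its new variable. In the second case, its old variable is $1/s_j$ times its operand, whose real and imaginary parts are integer polynomials in the new variables. Pending variables are unchanged. Hence, $R_jF_j$ has integer coefficients for all $j$, where
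\begin{equation}
\label{eq:R}
R_0:=1\qquad\text{and}\qquad R_{j+1}:=R_js_j^{d_j}.
\end{equation}

\emph{Noise.} Now fix $x=1/\kappa$. We claim that
\begin{equation}
\label{eq:key}
(B/3)^{d_j}\leq\epsilon\Delta R_j\qquad\text{whenever }d_j\geq1.
\end{equation}
View $R_jF_j$ as a polynomial in the open variables, and pick a monomial of degree $d_j$ with a nonzero coefficient $\varphi$. Then $\varphi$ is an integer polynomial in the pending variables. Errors whose real and imaginary parts lie in $[-2B/3,2B/3]$ are admissible. Levels never increase along a path, so the operand of an open or pending rescaling depends only on earlier pending variables. In the order of the circuit, each real variable can thus be chosen freely in an interval of half-width $2B/3$, whose center depends only on earlier pending variables.

We can choose the pending variables such that $|\varphi|\geq1$. This follows by induction on their number, the case of a nonzero integer constant being clear. Indeed, the leading coefficient of $\varphi$ in the last variable is a nonzero integer polynomial in the earlier ones. We first give it magnitude at least one, and we then choose the last variable by Lemma~\ref{lem:cheb}, using $B/3\geq1$.

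With the pending variables fixed in this way, the open variables range over a cube of half-width $2B/3$. Lemma~\ref{lem:cheb}, applied to $R_j(F_j-\Delta/x)$, and~\eqref{eq:F} now give~\eqref{eq:key}.

\emph{Growth.} Put $b:=\log_2(B/3)>0$, $h:=\log_2(\epsilon\Delta)$, and $y_j:=h+\log_2R_j$. At the first index with $d_j\geq1$, which exists by~\eqref{eq:dT}, we have $R_j=1$. So~\eqref{eq:key} gives $h\geq b$. Consequently, $y_j>0$ and $d_j\leq y_j/b$ for all $j$. By~\eqref{eq:R},
\[
y_{j+1}=y_j+d_j\log_2s_j\leq y_j\Big(1+\frac{\log_2s_j}{b}\Big)\leq y_j\exp\Big(\frac{\log_2s_j}{b}\Big).
\]
Iterating and using $t\leq\exp(t-1)$, we find
\[
d_T\leq\frac hb\exp\Big(\frac{\log_2(Q_c/Q_0)}{b}\Big)\leq\exp\Big(\frac{h+\log_2(Q_c/Q_0)}{b}-1\Big).
\]
With~\eqref{eq:dT}, this gives $h+\log_2(Q_c/Q_0)\geq b(1+\ln d_T)\geq b\ln(\kappa\ln\chi)$. Finally, the output is decryptable, so $Q_0>2|F|\geq2\Delta(\kappa-\epsilon)\geq\Delta\kappa$. Hence, $\log_2Q_0\geq h+\log_2\chi$, and (b) follows.

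(c) The inputs $x=1/\kappa$ and $x'=1/(\kappa-3\epsilon)$ differ by at most $4\epsilon/\kappa^2$, while their reciprocals differ by $3\epsilon$. If $4\epsilon s/\kappa^2\leq2B$, their encryptions can have the same value, which contradicts~\eqref{eq:F}. Thus, $s>B\kappa^2/(2\epsilon)\geq B\chi$. By (a), some path contains at least $D-4$ rescalings by $s$.
\end{proof}

Part (b) is of order $D\log B+\log(1/\epsilon)$. It matches Theorem~\ref{thm:main} up to a constant factor whenever $lD$ is bounded by a fixed power of $B$. The lower bounds concern all data allowed by the two assumptions. They do not cover circuits that exploit further structure of the data, bootstrapping, additional computations by the client, or guarantees that hold only for typical noise.

\section{Numerical comparison}
\label{sec:numbers}

Table~\ref{tab:depth} evaluates the depth formulas for the transfer function example of~\cite{ABSS}, where $(l,\nu,r)=(17,6,1)$, $\epsilon=10^{-3}$, $q=1$, and $k_{\rm div}=5$. The first row uses the value of $p$ chosen there, and the other rows admit less informative data. In each row, $\kappa$ is given by~\eqref{eq:translate}, so Theorem~\ref{thm:main} covers all data covered by~\cite[Thm.~3]{ABSS}. The count from~\cite{ABSS} includes a level for a multiplication by a constant, which our model charges to the modulus only.

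\begin{table}[ht]
\centering
\caption{Depth required for the error bound $\epsilon=10^{-3}$.}
\label{tab:depth}
\begin{tabular}{llccc}
\toprule
$1-p$ & $\kappa$ & \cite{ABSS}, without noise & Theorem~\ref{thm:main}, with noise & Lower bound\\
\midrule
$3\cdot10^{-3}$ & $2.06\cdot10^{2}$ & 22 & 15 & 11\\
$10^{-6}$ & $1.13\cdot10^{4}$ & 34 & 21 & 17\\
$10^{-12}$ & $1.13\cdot10^{7}$ & 55 & 31 & 27\\
\bottomrule
\end{tabular}
\end{table}

These numbers are evaluations of the bounds, and we have not implemented the scheme. The saving in depth is visible already for small problems, whereas the saving in modulus is asymptotic. With our untuned constants, preconditioning starts only at $\kappa=2^{24}$. For the first row, our worst-case scales give a larger modulus than the roughly $833$ bits that are used in~\cite{ABSS} without a noise guarantee.

\section{Conclusions and Outlook}

We extended the accuracy guarantee for encrypted system identification to worst-case leveled CKKS noise, under a single bound on the smallest singular value of the normalized data. One encrypted scalar certifies the result and is accepted whenever this bound holds. Within the model, the depth is at most four above the optimum for least squares. The precision enters the length of the modulus additively, and this length is optimal up to a constant factor if $lD\leq B^{O(1)}$.

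Two questions remain. The first is whether the term $D\log(lD)$ in the modulus is necessary when $B$ is small. The second is how far a probabilistic noise analysis and tuned scales can reduce the constants, so that small identification tasks also benefit from the shorter modulus.

\end{document}
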